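# Batch Sequential Halving on Trees Loses Exactly a Factor $e^{1-\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure exploration with fixed-size batches in a tree with independent random rewards, where a node can be evaluated only after its parent. With one batch per level, the best algorithm is the tree version of Sequential Halving, which is beam search. We determine exactly how much it loses against the best sequential search. For deep trees and large batches, it needs $e^{1-\gamma}=1.526\ldots$ times as many evaluations to reach the same simple regret, where $\gamma$ is Euler's constant. The factor is the same for every branching factor and every log-concave reward density on $[0,1]$.

## 1 Introduction

In pure exploration with *fixed-size batch pulls*, an algorithm makes $B$ rounds of $b$ evaluations and is compared with sequential algorithms that have the total budget $T=bB$. A main motivation is tree search on accelerators. Koyamada et al. (2024) showed that batching *Sequential Halving* (SH; Karnin et al., 2013) can be free in an ordinary bandit. Their schedule returns the same arm as SH once $B$ is at least four times the number of halving rounds. It works by requesting many future rewards of an arm at once. They note that this is impossible when rewards must be observed in order, and they leave tree search for future work.

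We ask their question in the standard random model of tree search (Karp & Pearl, 1983; Aldous, 1992). SH has a direct analogue on a binary tree: keep the better half of $2b$ candidates, and continue each survivor in two ways. We call it *Tree Sequential Halving* (TSH). It is beam search of width $b$, and it is optimal among algorithms that use the minimum number of batches (Section 3).

Our main result compares TSH with all sequential algorithms (Section 4): *in the limit of large batches, the best sequential search matches TSH with a fraction $e^{\gamma-1}=0.655\ldots$ of its budget, and with no smaller fraction.* Batching therefore does degrade tree search, by a universal amount.

The regret per level of TSH is known to be asymptotic to a constant times $(\log b)^{-2}$ (Bérard & Gouéré, 2010). That precision cannot distinguish $b$ from $b^{1+o(1)}$. A constant factor in the budget changes the regret only at order $(\log b)^{-3}$, so we must compare the two searches up to $o((\log b)^{-3})$. We do so by measuring both with one potential function. The unknown constants of the reward law then cancel.

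## 2 Preliminary

**Pure Exploration on a Tree.** Each edge of the infinite rooted $d$-ary tree, $d\ge2$, carries an independent copy of a reward $X\in[0,1]$. We assume that $X$ has a log-concave density, such as a uniform or truncated Gaussian one. Let $|w|$ be the depth of a node $w$ and $S(w)$ the sum of the rewards on the path to $w$.

Initially only the root is revealed. *Pulling* a revealed node reveals its $d$ children and their rewards. An algorithm returns a revealed node $\hat w$ of depth $D$. Its simple regret is $\mathbb E[\max_{|w|=D}S(w)-S(\hat w)]$. A batch consists of at most $b$ previously revealed nodes, so $B\ge D$ batches are necessary.

For real $N\ge1$, define
$$r_{\rm seq}(N)=\lim_{D\to\infty}\frac1D\inf\{\text{simple regret of a sequential algorithm with }\lfloor ND\rfloor\text{ pulls}\}.$$
Let $J(t)=\log\mathbb Ee^{tX}$. Since $X$ is bounded and has no atoms, some $\theta>0$ solves $\theta J'(\theta)-J(\theta)=\log d$. Then $\max_{|w|=D}S(w)/D\to v_*:=J'(\theta)$ (Biggins, 1976). The best value of $\mathbb ES(\hat w)$ is superadditive in $D$, so the limit above exists.

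**Tilted Heights.** Put $\xi=\theta(X-v_*)$ and $\varphi(z)=d\,\mathbb Ee^{z\xi}$. Then $\varphi(1)=1$, $\varphi'(1)=0$ and $\sigma^2:=\varphi''(1)>0$. For a small *tilt* $\delta>0$, define the *height* of a node and an associated length by
$$h_\delta(w)=\theta\,(S(w)-v_*|w|)+\delta|w|,\qquad L=L(\delta)=\frac{\pi\sigma}{\sqrt{2\delta}}.$$
Height increments have the law of $\xi+\delta$, whose density is bounded and is positive near $0$. Fix $R,a_0,p_0>0$ such that, for all small $\delta$, we have $|\xi+\delta|\le R$, and each of the events $\xi+\delta\ge a_0$ and $\xi+\delta\le-a_0$ has probability at least $p_0$. Constants $C$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$ and the reward law unless stated otherwise.

**Bottleneck Potential.** Following Aldous (1992), let $\beta(w)$ be the supremum, over infinite descending paths starting at $w$, of the infimum of the heights on the path. Write $\beta=\beta(\text{root})$ and $u(x)=\mathbb P(x+\beta\ge0)$. Conditioning on the children gives
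$$u=\mathbf 1_{[0,\infty)}\,F(Pu),\qquad Pu(x)=d\,\mathbb E\,u(x+\xi+\delta),\qquad F(z)=1-(1-z/d)^d.\tag{1}$$
It is known that $u(0)>0$ (Gantert et al., 2011, Theorem 1.2). By (1) and monotonicity, $f=-\log(1-u)$ satisfies
$$d\,f(x-R)\le f(x)\le d\,f(x-a_0)+d\log(1/p_0).\tag{2}$$
In particular, $\beta$ is integrable. For a finite set $A$ of revealed, unpulled nodes, define
$$\Phi(A)=\mathbb E\Big[\max_{w\in A}\beta(w)\ \Big|\ \text{heights of }A\Big],\qquad c=c(\delta)=\int_{-R}^0F(Pu(x))\,dx.$$
Note that $\max_Ah_\delta-\mathbb E|\beta|\le\Phi(A)\le\max_Ah_\delta$.

**Lemma 1.** *Replacing a node of $A$ by its children increases $\Phi$ in conditional expectation by at most $c(\delta)$, with equality if the node is highest in $A$. Consequently,*
$$\theta\,r_{\rm seq}(N)\ge\delta-Nc(\delta).\tag{3}$$

*Proof.* Let $\beta'$ be the largest value of $\beta(\cdot)$ among the children of $w$, so that $\beta(w)=\min(h_\delta(w),\beta')$. The replacement raises $\max_A\beta(\cdot)$ by at most $(\beta'-h_\delta(w))^+$, with equality if $w$ is highest. This variable has mean $c$.

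For (3), let $A$ consist of all revealed, unpulled nodes. We may assume that no node of depth $D$ is pulled. Initially $\Phi=-\mathbb E|\beta|$, so after $T$ pulls $\mathbb Eh_\delta(\hat w)\le\mathbb E\Phi+\mathbb E|\beta|\le Tc$. ∎

## 3 Batch Tree Search Algorithms

### 3.1 TSH: Tree Sequential Halving

> **Algorithm 1** (TSH)
> 1. **input** depth $D$, batch size $b$
> 2. **initialize** the candidate set as $\{\text{root}\}$
> 3. **for** $D$ rounds: pull the $b$ candidates with the largest $S$ (all of them, if there are fewer), and let their children be the new candidates
> 4. **return** the candidate with the largest $S$

**Proposition 1.** *TSH minimizes the simple regret among algorithms with $B=D$ batches of size $b$. Its regret divided by $D$ has a limit $r_{\rm TSH}(b)$. Put $\rho=\theta\,r_{\rm TSH}(b)$. If TSH starts from any nonempty set of at most $b$ nodes of equal depth, the expected increase of the top height in $t$ rounds is*
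$$t(\delta-\rho)+O(\log b).\tag{4}$$

*Proof.* We use the monotone coupling of Bérard & Gouéré (2010). When $B=D$, a node pulled in round $t$ can be an ancestor of the output only if its depth is $t-1$. Give the children of the competitor's $i$-th best such node the same rewards as the children of the $i$-th best node of TSH. By induction, TSH is at least as good at every rank in every round.

Set $\delta=0$. Let $x_t$ and $x_t'$ be the expected top heights after $t$ rounds, starting from one node and from $b$ nodes at height $0$, respectively. By the coupling, $x_t$ is superadditive, $x_t'$ is subadditive, and every start with top height $0$ lies between them. With $j=\lceil\log_db\rceil$, we have $x_t'-Rj\le x_{t+j}\le x_t+Rj$. Both sequences therefore have the same slope $-\rho$ and lie within $2Rj$ of $-\rho t$. The tilt adds $\delta t$. ∎

### 3.2 GS: Greedy Search and its batch version

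*Greedy Search* (GS; Aldous, 1992) repeatedly selects the revealed, unpulled node with the largest $h_\delta$. It returns this node if its depth is $D$, and pulls it otherwise.

To form a batch, rerun GS from the root on the revealed tree. Whenever it selects an unpulled node of depth less than $D$, add that node to the batch and treat it as childless. Stop when the batch is full, a node of depth $D$ is selected, or no node is left. If the batch is empty, return the selected node. The following bound is the argument of Karp & Zhang (1993).

**Proposition 2.** *If GS makes $k$ pulls, its batch version returns the same node after at most $k/b+D$ batches.*

*Proof.* Deleting subtrees does not change the order in which GS visits the remaining nodes. So each batch either consists of $b$ of the $k$ required nodes, or contains every required node that is revealed and unpulled. The second case increases the least depth of an unpulled required node, and thus occurs at most $D$ times. ∎

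## 4 Exact Performance Degradation of TSH

**Theorem 1.** *Let $d\ge2$, and let the rewards have a log-concave density on $[0,1]$. For every $\varepsilon\in(0,1)$ and all sufficiently large $b$,*
$$r_{\rm seq}\big((1+\varepsilon)\,e^{\gamma-1}b\big)\;<\;r_{\rm TSH}(b)\;<\;r_{\rm seq}\big((1-\varepsilon)\,e^{\gamma-1}b\big).$$

Throughout, we write
$$\ell=\log b+3\log\log b,\qquad\Lambda=\frac{\pi^2\sigma^2}{\ell^3},\qquad\nu=\frac{b\,c(\delta)}{\Lambda}.$$

**Proof sketch.** Consider the level at distance $s$ below the selection threshold of TSH. In most rounds, the best bottleneck value of the survivors is below that level with probability close to $\exp(-\nu e^s)$. Pulls raise $\Phi$ with intensity $bc\,|s|e^s$ at $s<0$. Discarded nodes lower it with intensity $bc\,se^s$ at $s>0$. Neither shape depends on the reward law. The net gain per round is
$$-bc\int_{\mathbb R}s\,e^s\exp(-\nu e^s)\,ds=\Lambda(\log\nu+\gamma).\tag{5}$$
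GS discards nothing and gains the full $c$ per pull. Optimizing its tilt gives the same expression with $1$ in place of $\gamma$.

*Proof.* We use Lemma 2, stated below. At $L=\ell$, it gives $\rho=\pi^2\sigma^2/(2\ell^2)+O(\Lambda)$. Hence, for fixed $s$, the tilt $\rho+s\Lambda$ has $L-\ell$ bounded. A second application gives
$$c(\rho+s\Lambda)=(1+o_b(1))\,e^{s-\gamma}\Lambda/b,\tag{6}$$
where $o_b(1)\to0$ as $b\to\infty$.

For the right inequality, take $\delta=\rho+\Lambda$ and $N=(1-\varepsilon)e^{\gamma-1}b$ in (3). By (6),
$$\theta\,r_{\rm seq}(N)\ge\rho+(\varepsilon-o_b(1))\Lambda>\rho.$$

For the left inequality, fix $s<1$ with $e^{1-s}<1+\varepsilon$. Run GS with $\delta=\rho+s\Lambda$ and no depth limit, and let $w_k$ be the node selected after $k$ pulls. For each fixed tilt, the potential of the revealed, unpulled nodes has bounded increments. Lemma 1 and the martingale strong law give, almost surely as $k\to\infty$,
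$$h_\delta(w_k)=k\,c(\delta)+o(k),\qquad h_{\tilde\delta}(w_k)\le k\,c(\tilde\delta)+o(k)$$
for any other fixed small tilt $\tilde\delta$. Subtracting,
$$(\tilde\delta-\delta)\,|w_k|\le k\,(c(\tilde\delta)-c(\delta))+o(k).$$
Take $\tilde\delta=\delta\pm\eta\Lambda$, apply (6), and let $\eta$ be arbitrarily small. Every limit point of $|w_k|/k$ is then $(1+o_b(1))e^{s-\gamma}/b$.

As $D\to\infty$, GS therefore stops after $(1+o_b(1))e^{\gamma-s}bD$ pulls, at height $(1+o_b(1))\Lambda D$. For large $b$, this fits the budget $(1+\varepsilon)e^{\gamma-1}bD$ with probability tending to one, even if we reserve $D$ pulls to produce an arbitrary output on failure. Rewards are bounded, so $\theta$ times the regret per level is asymptotically at most
$$\delta-(1-o_b(1))\Lambda=\rho-(1-s-o_b(1))\Lambda<\rho.\qquad∎$$

**Lemma 2.** *Let $b\to\infty$, and let $\delta$ vary so that $L(\delta)-\ell$ stays bounded. Then $\nu\asymp e^{\ell-L}$ and*
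$$\delta-\rho=\Lambda\,(\log\nu+\gamma+o(1)).$$

Appendices A–D prove Lemma 2.

**Remark 1.** By Proposition 1, the factor $e^{1-\gamma}$ is unavoidable for every fixed-size batch algorithm with $B=D$. TSH attains it without knowing the reward law, although its sequential competitor may know that law.

**Remark 2.** With $B=\alpha D$ batches, for fixed $\alpha>1$, the asymptotic factor is at most $\alpha/(\alpha-1)$. This is below $e^{1-\gamma}$ at $\alpha=3$. At the value $\alpha=4$ that appears in Koyamada et al. (2024), it is $4/3$.

*Proof.* The proof of Theorem 1 shows that, for large $N$, GS with $(1+\varepsilon)N$ pulls per level has regret per level below $r_{\rm seq}(N)$. Proposition 2 runs it in $\alpha D$ batches if $(\alpha-1)b\ge(1+2\varepsilon)N$, with one slot per batch reserved for the fallback path. ∎

**Remark 3.** Lemma 2 also gives
$$r_{\rm TSH}(b)=\frac{\pi^2\sigma^2}{2\theta\,(\log b+3\log\log b+O(1))^2},$$
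as predicted by Brunet et al. (2006). Theorem 1 concerns the $O(1)$ term: the corresponding term for $r_{\rm seq}(b)$ exceeds it by $1-\gamma+o(1)$.

### 4.1 Discussion on the conditions

Some condition on the rewards is necessary. For Bernoulli rewards with mean in $(1/d,1)$, a sequential search finds an infinite path of ones at constant cost per level, so its regret per level is zero. TSH has positive regret per level for every $b$, so no finite factor suffices.

Beyond regularity of the density, log-concavity is used once. In Appendix C, it shows that the heights of the candidates remain at least as spread out as a deterministic profile.

## 5 Related Work

**Batched pure exploration.** Jun et al. (2016) studied arm identification with fixed-size batches, and Koyamada et al. (2024) gave the lossless batch version of SH that motivates our question. Komiyama et al. (2022) approach optimal error exponents as the number of batches grows. Tuynman & Degenne (2025) bound batch complexity at fixed confidence. In these works, every arm is available from the start. Cazenave (2021) forms batches for Monte Carlo tree search by a trial run similar to that of Section 3.2.

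**Search in random trees.** The model goes back to Karp & Pearl (1983). Aldous (1992) identified the growth rate of greedy search through the bottleneck recursion, and Lemma 1 combines that recursion with an index argument in the style of Weitzman (1979). For Bernoulli rewards with mean below $1/2$ on a binary tree, Pemantle (2009) showed that regret $r$ per level requires $\exp(\Omega(r^{-1/2}))$ queries per level. Gantert et al. (2011) found the leading order of $\log u(0)$.

**Branching with selection.** The heights in TSH form a branching random walk with selection. Brunet & Derrida (1997) predicted its speed from a front with a cutoff, and Bérard & Gouéré (2010) proved the leading correction. For the Brownian analogue, Maillard (2016), building on Berestycki et al. (2013), described the motion on the time scale $\log^3b$ from a prepared initial state. That result does not determine the long-run speed or compare it with sequential search.

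Our reference profile is the Brunet–Derrida cutoff front. The sine shape in Lemma 3 was derived heuristically by Brunet & Derrida (1997) and Derrida & Simon (2007). The comparison by sign changes goes back to Kolmogorov et al. (1937). It uses the total positivity of log-concave kernels (Karlin, 1968), as does Bachmann (2000) for walks without selection.

## 6 Limitation and Future Work

Theorem 1 takes $D\to\infty$ before $b\to\infty$ and gives no convergence rate, so the factor at practical sizes may differ. Rewards are observed without noise, and only revealed nodes can be pulled. For $B=\alpha D$ with $\alpha>1$, we have only the upper bound in Remark 2. The exact factor as a function of $\alpha$ remains open.

## 7 Conclusion

When evaluations must follow a tree, halving is the optimal use of one fixed-size batch per level, but it is no longer lossless. For log-concave rewards on $[0,1]$, its asymptotic cost relative to the best sequential search is exactly $e^{1-\gamma}$.

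## A Shape of the solutions of (1)

We need (1) for two choices of $F$: the original one and $F(z)=\min(1,z)$. Both satisfy $\max(z/d,\,z-z^2)\le F(z)\le\min(1,z)$ on $[0,d]$. The left inequality of (2) also holds for both.

For either choice, let $u$ be a nondecreasing solution with $u(0)>0$, and let $m$ be the least $x$ with $Pu(x)=1$. Write
$$Pu-u=g+q,\qquad g=\mathbf 1_{(-\infty,0)}F(Pu),\qquad q=Pu-F(Pu),$$
$$a=\int e^{-x}g(x)\,dx,\qquad\bar a=\int e^{-x}q(m+x)\,dx.$$
Both $g$ and $q$ are nonnegative, and $g$ is supported on $[-R,0]$.

**Lemma 3.** *As $\delta\to0$:*

*(i) $m=L+O(1)$, $\bar a\asymp1$, and $a=(1+o(1))\,\bar ae^{-m}$.*

*(ii) Uniformly as $\min(x,L-x)\to\infty$,*
$$u(x)=(1+o(1))\,\frac{2a}{\sigma^2}\,e^x\,\frac L\pi\sin\frac{\pi x}L.$$

*(iii) $u(x)\asymp e^{x-L}(1+\min(x,L-x))$ on $[0,L]$.*

*Proof.* **Local growth.** Since $Pu(-R)=0$ and $Pu(x)\ge d\,u(x-R)$, we have $m>-R$ and $u(m-R)\le1/2<F(1)\le u(m+R)$. By (2), $u(m-y)\to0$ and $u(m+y)\to1$ as $y\to\infty$, uniformly in $\delta$. Also, $F(z)\ge z/d$ gives
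$$u(x)\ge p_0\,u(x+a_0)\qquad(x\ge0).\tag{7}$$

Let $\delta\to0$ and $\min(x,m-x)\to\infty$. The monotone functions $u(x+\cdot)/u(x)$ are locally bounded by (7). Every subsequential limit $\chi$ satisfies $\chi(y)=d\,\mathbb E\chi(y+\xi)$ and $\chi(0)=1$. Thus $e^{-y}\chi(y)$ is continuous, nonnegative and harmonic for the walk whose step $\hat\xi$ has law $d\,e^{y}\,\mathbb P(\xi\in dy)$.

This walk has mean zero, variance $\sigma^2$ and a density, so it visits every interval infinitely often. Martingale convergence forces $e^{-y}\chi(y)$ to be constant. Hence, locally uniformly in $y$,
$$u(x+y)/u(x)\to e^y.\tag{8}$$
It follows that $u(m-y)\le Ce^{-3y/4}$ and $q(m-y)\le Ce^{-3y/2}$ for $y\ge0$. Moreover, $q\le d$ and $q(m+y)\to d-1$ uniformly in $\delta$. So $\bar a\asymp1$, and $e^{-y}q(m+y)$ has uniformly exponential tails.

**Location of $m$.** Since $\log\varphi(1+\zeta)=\sigma^2\zeta^2/2+O(\zeta^3)$, the equation $\varphi(z)e^{\delta z}=1$ has a root
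$$z=\lambda+i\omega=1+i\pi/L+O(L^{-2}).$$
For this root, $\int e^{-zx}(Pu-u)\,dx=0$. In terms of $g$ and $q$, this says
$$a\,(1+O(1/L))=-e^{-zm}\,\bar a\,(1+O(1/L)).$$
Comparing moduli gives $a=(1+O(1/L))\bar ae^{-\lambda m}$. Comparing arguments gives $m=j\pi/\omega+O(1)$ for an odd integer $j\ge1$.

**Global shape.** Let $\Gamma(x)=\mathbf 1_{x>0}\,e^{\lambda x}\sin(\omega x)/\omega$ and $M=P\Gamma-\Gamma$. Since $P$ fixes $e^{zx}$, the function $M$ is supported on $[-R,R]$. As $\delta\to0$, $e^{-x}M(x)$ converges uniformly to $\mathbb E(x+\hat\xi)^+-x^+$, which has integral $\sigma^2/2$. By (8),
$$(M*u)(x)=(\sigma^2/2+o(1))\,u(x)\qquad\text{as }\min(x,m-x)\to\infty.$$
On the other hand, $M*u=\Gamma*g+\Gamma*q$. For $0\le x\le m$, the bound on $q$ gives $|\Gamma*q(x)|\le Ce^{-3(m-x)/2}\le Cae^{\lambda x}$. Therefore
$$(M*u)(x)=a\,e^{\lambda x}\big(\sin(\omega x)/\omega+O(1)\big).$$
If $j\ge3$, these two expressions have opposite signs at $x=3\pi/(2\omega)$. So $j=1$, which proves (i) and (ii). Part (ii) gives (iii) outside bounded neighborhoods of the endpoints. Monotonicity and (7) give it inside them. ∎

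In particular, $c=\int g\asymp e^{-L}$ for the original $F$. This proves the claim $\nu\asymp e^{\ell-L}$ in Lemma 2.

## B The reference profile

From now on, $u,f,g,a,c$ refer to the original $F$ and a tilt $\delta$ with $L-\ell$ bounded. Put $f^+=-\log(1-F(Pu))$, so that $f^+-f=-\log(1-g)$.

Choose a second tilt $\delta'$ with $L':=L(\delta')=\ell-\sqrt\ell$. Iterate (1) with this tilt and $F(z)=\min(1,z)$, starting from the constant $1$. The iterates decrease and stay above the survival function for $\delta'$, so their limit $u'$ satisfies Lemma 3. Primes denote its parameters. Define
$$W(y)=u'(m'-y),\qquad QU(y)=d\,\mathbb E\,U(y-\xi-\delta'),\qquad V^*=QW,\qquad\kappa=u'(0).$$
Then $W=\min(1,V^*)\ge\kappa$ on $(-\infty,m']$, and $W=0$ beyond $m'$. Lemma 3 gives $b\kappa\asymp e^{\sqrt\ell}/\ell^3$.

The *tail* of a measure is the function giving its mass on $[y,\infty)$. Let $\mu^*$ and $k^*$ have tails $W$ and $(V^*-1)^+$. They model the kept and the discarded candidates. By the choice of $m'$, we have $V^*(0)=1$ and $V^*<1$ on $(0,\infty)$. Hence $\mu^*$ charges every neighborhood of $0$. The step density is positive near $0$, so $V^*>1$ on $(-\infty,0)$.

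For a probability measure $\mu$ on $[0,\infty)$ and a measure $k$ of mass $d-1$ on $(-\infty,0]$, set
$$Z(s)=b\!\int\! f(y+s)\,\mu(dy),\quad Y(s)=b\!\int\! f(y+s)\,k(dy),\quad G(s)=b\!\int\!(f^+-f)(y+s)\,\mu(dy).\tag{9}$$
Stars denote the values for $(\mu^*,k^*)$. For every $\mu$, we have $\int G=(1+o(1))bc$ and $0\le G\le Cbc$.

**Lemma 4.** *Let $b\to\infty$ with $L-\ell$ bounded.*

*(a) Suppose the tails of $\mu,k$ differ from those of $\mu^*,k^*$ by $o(1)$ in $L^1_{\rm loc}$. Then $Y(s)/(bc)\to se^s\mathbf 1_{s>0}$ pointwise, and $G(s)/(bc)\to|s|e^s\mathbf 1_{s<0}$ in $L^1$.*

*(b) For each fixed $s$, $Z^*(s)=(1+o(1))\,\nu e^s$.*

*(c) The functions $e^{-Z^*}(1-e^{-Y^*})/(bc)$ have a common integrable upper bound.*

*Proof.* (a) The functions $Pu/c$ and $V^*$ are locally uniformly Lipschitz, by Lemma 3(iii) and boundedness of the step density. Along a subsequence, $u/c$, $g/c$ and $V^*$ therefore converge locally uniformly. Write $u_0,g_0$ for the first two limits, and $\mu_0,k_0$ for the limits of $\mu^*,k^*$. These measures have bounded densities. The limits satisfy
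$$d\,\mathbb E\,u_0(\cdot+\xi)=u_0+g_0,\qquad d\,(\mu_0*\mathrm{law}(\xi))=\mu_0+k_0.\tag{10}$$
Here $u_0,\mu_0$ are supported on $[0,\infty)$, and $g_0,k_0$ on $[-R,0]$. Both $g_0$ and $\mu_0$ have mass one. By Lemma 3(iii), $u_0(y)\le C(1+y)e^y$ and $\mu_0[y,\infty)\le C(1+y)e^{-y}$ for $y\ge0$.

The functions $Y/(bc)$ and $G/(bc)$ converge pointwise to
$$Y_0(s)=\int u_0(y+s)\,k_0(dy),\qquad G_0(s)=\int g_0(y+s)\,\mu_0(dy).$$
These limits are continuous, with $Y_0=0$ for $s\le0$ and $G_0=0$ for $s\ge0$. We identify them by the Wiener–Hopf method. Define the entire functions $\hat g(z)=\int e^{-zx}g_0(x)\,dx$ and $\hat k(z)=\int e^{zy}k_0(dy)$. By (10),
$$\Psi(z):=\frac{\hat k(z)\hat g(z)}{\varphi(z)-1}=\begin{cases}\int e^{-zs}Y_0(s)\,ds,&\operatorname{Re}z>1,\\[2pt]\int e^{-zs}G_0(s)\,ds,&\operatorname{Re}z<1.\end{cases}$$
On the line $\operatorname{Re}z=1$, we have $|\varphi(z)|<1$ except at $z=1$. So the only pole of $\Psi$ is a double pole at $1$.

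The two integrals show that $\Psi$ is bounded for $|\operatorname{Re}z-1|\ge1/2$ and tends to zero as $z\to+\infty$. In the remaining strip, $\hat k\hat g$ is bounded and $\varphi\to0$ as $|\operatorname{Im}z|\to\infty$. Liouville's theorem gives
$$\Psi(z)=\frac{C_2}{(z-1)^2}+\frac{C_1}{z-1}.$$
Thus $Y_0(s)=(C_2s+C_1)e^s$ for $s>0$, and continuity at $0$ gives $C_1=0$. Also $C_2=\Psi(0)=\int G_0=1$. This identifies both limits independently of the subsequence. Scheffé's lemma gives the convergence of $G/(bc)$ in $L^1$.

The coefficient $C_2$ also equals $2\hat k(1)\hat g(1)/\sigma^2$. Since $\bar a'=\int e^y(V^*-1)^+dy=\int e^yk^*(dy)$, we obtain
$$a\,\bar a'/c\to\sigma^2/2.\tag{11}$$

(b) As $\min(y,L'-y)\to\infty$, Lemma 3 gives
$$W(y)\sim\frac{2\bar a'}{\sigma^2}\,e^{-y}\,\frac{L'}\pi\sin\frac{\pi y}{L'},\qquad f(y+s)\sim\frac{2a}{\sigma^2}\,e^{y+s}\,\frac L\pi\sin\frac{\pi y}L.$$
In this range $W(y+t)/W(y)\to e^{-t}$ locally uniformly. On each unit interval, we may therefore replace $\mu^*(dy)$ by $W(y)\,dy$ with relative error $o(1)$. By Lemma 3(iii), the parts within $\sqrt\ell$ of the two ends contribute $o(e^{-L}\ell^3)$ to the integral. Hence
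$$Z^*(s)\sim b\,e^s\,\frac{4a\bar a'}{\sigma^4}\cdot\frac{\ell^3}{2\pi^2},$$
and (11) turns this into $\nu e^s$.

(c) We have $Y^*=0$ for $s<0$. For $0\le s\le L/2$, Lemma 3(iii) gives $1-e^{-Y^*(s)}\le Cbc(1+s)e^s$. For larger $s$, this bound holds because its right side exceeds one. Finally, (2) gives $Z^*(s)\ge d^{\lfloor s/R\rfloor}Z^*(0)$, and $Z^*(0)$ is bounded away from zero by (b). ∎

## C Comparison of TSH with the reference profile

Measure heights with the tilt $\delta'$. Start TSH from $b$ nodes of equal depth, of which $\lfloor bW(y)\rfloor$ have height at least $y$. Let $b\hat U_t(y)$ count the nodes pulled in round $t\ge0$ with height at least $y$. Let $b\hat V_t(y)$ be the same count for their children. Then $\hat U_{t+1}=\min(1,\hat V_t)$, and the conditional mean of $\hat V_t$ is $Q\hat U_t$.

We define a smoothed process that keeps the sampling noise only below the level $\kappa$:
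$$U_0=W,\qquad V_t=QU_t,\qquad V_t^\sharp=\begin{cases}V_t&\text{where }V_t\ge\kappa,\\\min(\kappa,\hat V_t)&\text{elsewhere,}\end{cases}\qquad U_{t+1}=\min(1,V_t^\sharp).$$
All these functions are nonincreasing. Let $y_t$ be the largest solution of $V_t(y)=1$, and put $t_0=\lceil\ell^5\rceil$.

**Lemma 5.** *(a) For all $t$, we have $y_{t+1}\ge y_t$ and*
$$U_{t+1}(y_t+y)\ge W(y)\ \text{ for all }y,\qquad V_t(y_t+y)\le V^*(y)\ \text{ for }y\le0.$$
*(b) With probability $1-o(\ell^{-10})$, for all $y$ and all $t\le t_0+1$,*
$$U_t(y)=(1+O(\ell^{-5}))\,\hat U_t(y),\qquad V_t^\sharp(y)=(1+O(\ell^{-5}))\,\hat V_t(y).$$

*Proof.* (a) Call a function *rising* if it is never positive at one point and negative at a larger point. The operator $Q$ preserves this property for bounded functions. Indeed, the log-concave step density $p$ satisfies
$$p(y-x)\,p(y'-x')\ge p(y'-x)\,p(y-x')\qquad(y<y',\ x\le x').$$
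If $H$ is rising, integrating against $H^-(x)H^+(x')$ gives $QH^-(y)\,QH^+(y')\ge QH^-(y')\,QH^+(y)$. This excludes $QH(y)>0>QH(y')$.

We claim that $U_t-W(\cdot-\tau)$ is rising for every shift $\tau$. For $t=0$, it has constant sign. If the claim holds at $t$, then $V_t-V^*(\cdot-\tau)$ is rising. Suppose that $y<y'$ satisfy
$$U_{t+1}(y)>W(y-\tau),\qquad U_{t+1}(y')<W(y'-\tau).$$
Then $W=\min(1,V^*)\ge\kappa$ at both shifted points. The first inequality implies $V_t(y)>V^*(y-\tau)$. The second implies $V_t(y')<V^*(y'-\tau)$, whether or not $V_t(y')\ge\kappa$. This is a contradiction, and the claim follows.

At $y_t$, the rising function $V_t-V^*(\cdot-\tau)$ is positive if $\tau<y_t$ and negative if $\tau>y_t$. Letting $\tau\to y_t$ from each side shows that $V_t(y_t+y)\ge V^*(y)$ for $y\ge0$, with the reverse inequality for $y\le0$. This gives both displayed bounds. Applying $Q$ to the first one gives $V_{t+1}(y_t)\ge1$, so $y_{t+1}\ge y_t$.

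(b) Put $\eta=\ell^{-10}$. Given the past, $b\hat V_t(y)$ is a sum of independent indicators whose mean is continuous in $y$. Apply Chernoff's bound at $db+1$ points where that mean takes each of its integer values, and interpolate by monotonicity. Outside an event of probability $O(t_0b\,e^{-\eta^2b\kappa/12})=o(\ell^{-10})$,
$$|\hat V_t-Q\hat U_t|\le\eta\max(Q\hat U_t,\kappa)\quad\text{everywhere, for all }t\le t_0+1.$$
Suppose $U_t$ and $\hat U_t$ agree within a factor $e^\zeta\le2$. Then so do $V_t$ and $Q\hat U_t$. Where $V_t\ge\kappa$, it follows that $V_t$ and $\hat V_t$ agree within $e^{\zeta+C\eta}$. Elsewhere $\hat V_t\le e^{\zeta+\eta}\kappa$, so $\min(\kappa,\hat V_t)$ and $\hat V_t$ agree within the same factor. Taking minima with $1$ preserves this bound. Initially $\zeta=O(1/(b\kappa))$, so induction proves (b). ∎

## D Proof of Lemma 2

Condition on the event in Lemma 5(b), and choose $t$ uniformly from $\{0,\dots,t_0-1\}$. Write $\bar{\mathbb E}$ for the resulting expectation. Let $\mu_t$ and $k_t$ have tails $U_{t+1}(y_t+\cdot)$ and $(V_t(y_t+\cdot)-1)^+$, and define $Z_t,Y_t,G_t$ by (9). Define the *excess*
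$$E_t(y)=U_{t+1}(y_t+y)-W(y).$$
Lemma 5(a) gives $E_t\ge0$, $Z_t\ge Z^*$ and $Y_t\le Y^*$. Also $E_t=0$ on $(-\infty,0]$. The excess does not depend on $\delta$.

**Step 1: the drift identity.** For a finite measure $\mu$ with tail $U$, set
$$\Phi(U)=\int\big(\mathbf 1_{h>0}-e^{-I(h)}\big)\,dh,\qquad I(h)=b\int f(y-h)\,\mu(dy).$$
For a set of nodes, $e^{-I(h)}=\mathbb P(\max\beta(\cdot)<h)$, so this extends the potential of Section 2. Define $\Phi^+$ in the same way with $f^+$. By (1), $\Phi^+$ is the expected potential after all the nodes are pulled.

Changing the tilt translates all heights at a given depth by the same amount. Thus $\Phi^+(\hat U_{t+1})-\Phi(\hat V_t)$ is the conditional one-round drift of the potential of the candidates, in tilt $\delta$. Lemma 3 and (2) give $\mathbb E|\beta|=O(\ell)$. By (4), the expected drift averaged over $t_0$ rounds is $\delta-\rho+O(\ell/t_0)$. Each drift is $O(\ell)$, so the conditioning changes this average by $o(\Lambda)$.

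Replacing the true tails by the smoothed ones multiplies $I(h)$ by $1+O(\ell^{-5})$, because $f$ and $f^+$ are nondecreasing. This changes $\Phi$ or $\Phi^+$ by at most
$$C\ell^{-5}\int e^{-I(h)/4}\,\mathbf 1_{I(h)>0}\,dh\le C\ell^{-5}\Big(R+\int_0^\infty e^{-f(x)/4}\,dx\Big)=O(\ell^{-4}).$$
The first inequality uses only the top node, and the last estimate uses Lemma 3 and (2). Substituting $h=y_t-s$, we obtain
$$\delta-\rho=\bar{\mathbb E}\int e^{-Z_t}\big[(1-e^{-G_t})-(1-e^{-Y_t})\big]\,ds+o(\Lambda).\tag{12}$$

**Step 2: the excess vanishes near the threshold.** Let $\Delta_t=y_{t+1}-y_t\ge0$. We have $y_0=0$, and $y_t$ exceeds the top height in round $t$ by at most $R$. Since $\rho\ge0$, (4) gives $\bar{\mathbb E}\Delta_t\le\delta'+O(\ell/t_0)=o(1)$.

The function $V_{t+1}(y_t+\cdot)=V^*+QE_t$ has a bounded Lipschitz constant. Hence
$$|V_{t+1}(y_{t+1}+\cdot)-V^*-QE_t|\le C\Delta_t.\tag{13}$$
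Moreover, $V_{t+1}(y_{t+1}+\cdot)-V^*\le E_{t+1}+\kappa$. For $y\le0$ this follows from Lemma 5(a), and for $y>0$ from the definition of $U_{t+2}$ and $W\le V^*$. Averaging over $t$, the function $\bar E=\bar{\mathbb E}E_t$ satisfies $Q\bar E\le\bar E+o(1)$ uniformly.

For each fixed $j$, it follows that $Q^j\bar E=o(1)$ uniformly on $(-\infty,0]$. With probability at least $p_0^j$, a sum of $j$ steps lies in $[-jR,-ja_0]$. Therefore
$$p_0^j\int_0^{ja_0}\bar E\le\int_{-jR}^0Q^j\bar E=o(1).$$
So $E_t\to0$ in $L^1_{\rm loc}$, in probability. By (13), the same holds for $V_t(y_t+\cdot)-V^*$. Thus $(\mu_t,k_t)$ satisfies the hypothesis of Lemma 4(a) in probability.

**Step 3: the excess vanishes far above the threshold.** Define
$$\mathcal E_t=b\int_0^\infty E_t(y)\,\psi(y)\,dy,\qquad\psi(y)=\begin{cases}e^{y-\ell}(1+\min(y,\ell-y)),&y\le\ell,\\1,&y>\ell.\end{cases}$$
We show that $\mathcal E_t\to0$ in probability. In this step only, use the tilt with $L=\ell+K$ for a large fixed $K$. The constants below do not depend on $K$, and the inequalities hold for all sufficiently large $b$.

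TSH makes at most $b$ pulls per level. So (3), applied with the tilt of length $\ell$, gives $\rho\ge\pi^2\sigma^2/(2\ell^2)-C\Lambda$. Hence $\rho-\delta\ge(K-C)\Lambda$. By (12) and $Y_t\le Y^*$,
$$\bar{\mathbb E}\int e^{-Z_t}(1-e^{-Y^*})\,ds\ge(K-C)\Lambda.$$
On the other hand, Lemma 4 and $\nu\asymp e^{-K}$ give
$$\int e^{-Z^*}(1-e^{-Y^*})\,ds=\Lambda\int_\nu^\infty\log(z/\nu)\,e^{-z}\,dz+o(\Lambda)\le(K+C)\Lambda.$$
Subtract the first inequality from the second. The resulting integrand is nonnegative. On $[K-R,K+1]$, Lemma 4 gives $Z^*\le C_0$ and $1-e^{-Y^*}\ge K\Lambda/C$. Therefore
$$\bar{\mathbb E}\int_{K-R}^{K+1}\min(1,Z_t-Z^*)\,ds\le C/K.\tag{14}$$

By Fubini's theorem, (2) and Lemma 3(iii),
$$\int_{K-R}^K(Z_t-Z^*)\,ds=b\int E_t(y)\,[f(y+K)-f(y+K-R)]\,dy\ge\frac b2\int E_t(y)\,u(y+K)\,dy\ge\frac{\mathcal E_t}C.$$
If $Z_t(K)\ge C_0+1$, the integrand in (14) equals one on $[K,K+1]$. Otherwise, it is at least $(Z_t-Z^*)/(C_0+1)$ on $[K-R,K]$. In both cases, the integral in (14) is at least $\min(1,\mathcal E_t)/C$. Thus $\limsup_b\bar{\mathbb E}\min(1,\mathcal E_t)\le C/K$. Since $\mathcal E_t$ does not depend on $K$, the limit is zero.

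**Step 4: evaluation of the drift.** Return to any sequence of tilts with $L-\ell$ bounded, and pass to a subsequence along which $\nu$ converges.

By Lemma 5(b), $bU_{t+1}\ge1/2$ wherever it is positive. Since $W=0$ beyond $\ell$, the inequality $\mathcal E_t<1/2$ forces $E_t=0$ beyond $\ell+1$. For fixed $s$ and $0\le y\le\ell+1$, Lemma 3 and the right inequality of (2) give $f(y+s)\le C'\psi(y)$, where $C'$ depends on $s$ and the bound on $|L-\ell|$. So, when $\mathcal E_t<1/2$,
$$\int_{-\infty}^s(Z_t-Z^*)=b\int E_t(y)\,f(y+s)\,dy\le C'\mathcal E_t.$$
Step 3 and Lemma 4(b) now give $Z_t(s)-\nu e^s\to0$ in $L^1_{\rm loc}$, in probability.

Divide the integral in (12) by $bc$. By Step 2 and Lemma 4(a), $(1-e^{-G_t})/(bc)$ converges in $L^1$ to $|s|e^s\mathbf 1_{s<0}$, and $(1-e^{-Y_t})/(bc)$ converges pointwise to $se^s\mathbf 1_{s>0}$, both in probability. The term involving $Y_t$ is dominated by Lemma 4(c), since $Z_t\ge Z^*$ and $Y_t\le Y^*$. The whole normalized integral is bounded, so its expectation converges as well. Using (5),
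$$\delta-\rho=-bc\int_{\mathbb R}s\,e^s\exp(-\nu e^s)\,ds+o(\Lambda)=\Lambda\,(\log\nu+\gamma+o(1)).\qquad∎$$
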